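\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\centerline{\Large\bf Quantum Information Complexity Can Require}
\centerline{\Large\bf Arbitrarily Many Rounds and Copies}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Touchette proved that quantum information complexity equals amortized quantum communication, both with and without a bound on the number of messages. We show that neither the number of copies nor the number of messages needed to approach the quantum information complexity can be bounded in terms of that complexity and the error.

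Fix an error probability below $1/2$. For every sufficiently large $k$ and every $M$, we construct a partial Boolean function and an input distribution whose zero-error quantum information complexity is at most $\log k+\frac12$. Yet every $M$-message protocol has quantum information cost $\Omega(\sqrt k)$. Moreover, for every $n\le M$, solving $n$ copies takes $\Omega(n\sqrt k)$ qubits with any number of messages. The lower bounds allow arbitrary prior entanglement. Their constants do not depend on $M$, although the input length does. The upper bound comes from a classical protocol, so the same phenomenon occurs for classical information complexity.
\end{abstract}

\section{Introduction}

Braverman and Rao \cite{BR11} identified the information complexity of a task with the communication per copy needed to solve many copies of it. Touchette \cite{Tou14} defined quantum information complexity and proved the corresponding identity for quantum protocols. He also showed that the identity survives when both sides are restricted to $M$ messages. Information complexity is thus reached through two limits, one in the number of copies and one in the number of messages. How far must these limits be taken?

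One copy is not enough. Ganor, Kol and Raz \cite{GKR15} separated information from communication exponentially, and Rao and Sinha \cite{RS18} gave a simpler example. Anshu, Touchette, Yao and Yu \cite{ATYY17} showed that this example has information complexity $O(\log k)$ and needs $\Omega(k^{1/5})$ qubits. For classical protocols, Gao, Yao and Zhou \cite{GYZ26} recently proved that $n$ copies cost $\Omega(n/\log n)$ times as much as one, up to a change in the error. The classical gap therefore persists until $n$ is doubly exponential in the information complexity, beyond which their bound gives no gap. Taking a deeper tree in \cite{RS18,ATYY17} does not help, because the bound on the information cost grows with the depth.

In the other direction, Braverman and Schneider \cite{BS16} bound the number of rounds needed classically in terms of the accuracy and the size of the truth table. For AND, under a prior with no mass on $11$ and with correctness required on all inputs, the $M$-message quantum information complexity decays as $\Theta(1/M)$ \cite{BGKMT15,YZ26}. These results leave room for a strengthening of Touchette's theorem. There might be a function $g$, however fast growing, such that $g(I)$ copies or $g(I)$ messages always bring a task of information complexity $I$ down to a cost polynomial in $I$. We prove that no such function exists.

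\section{Overview of Results}

Our main result, Theorem \ref{th:main}, keeps the information complexity fixed and makes an exponential gap persist for any prescribed number of copies and messages. For our function the communication bound is tight up to a factor $O(\log k)$. The gap relative to classical information cost cannot be more than exponential at constant error, by Braverman's compression theorem \cite{Bra12}. The function is partial and the distribution is not a product distribution.

The function is a variant of the hidden-layer problems of \cite{GKR15,RS18}, arranged so that its information cost does not depend on the depth of the tree. The main work is in the lower bound. The round elimination in \cite{ATYY17} loses a factor in the number of rounds, which here is not bounded in terms of $k$. Generalized discrepancy does not help either, since it also lower bounds quantum information complexity \cite{BGKMT15}.

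Instead, we formally multiply the correlation between the players' inputs by a parameter $\lambda$. The true distribution has $\lambda=1$, and for $\lambda>1$ we obtain only a signed measure. We show that a bounded protocol cannot detect this: on a deep enough tree, its outcome probabilities remain almost nonnegative up to $\lambda=k/2$. The proof writes each of them approximately as the expectation of a square. The polynomial method, in the style of \cite{Raz03,KSW07,She12}, then gives a bound of order $\sqrt k$ for each copy. To pass from copies to messages, we prove an auxiliary coding lemma whose block length does not depend on the dimensions of the registers.

\paragraph{Organization.}
Section \ref{sec:prel} fixes notation. Section \ref{sec:def} defines the function, states the theorem and proves the upper bounds. Sections \ref{sec:copies} and \ref{sec:rounds} prove the lower bounds for copies and for messages.

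\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Communication Model}

We use the model of \cite{Tou14}, in which the players share an arbitrary finite-dimensional pure state and exchange registers $C_1,C_2,\dots$. The communication cost is $QCC(\Pi)=\sum_i\log\dim C_i$, with $\log$ in base $2$. The information cost $QIC(\Pi,\rho)$ is the sum over messages of $\frac12I(C;R|B)$. Here $C$ is the message, $B$ is everything else the receiver holds, and $R$ purifies the input $\rho$.

A partial Boolean function $f$ is identified with the channel that measures both inputs and gives Bob the value of $f$, or $0$ outside its domain. Error is measured in trace norm, including $R$. Error $\epsilon$ on a distribution $\mu$ implies failure probability at most $\epsilon/2$ \cite[Section 7.1]{Tou14}. The converse holds if the players keep copies of their inputs.

We write $QIC(f,\mu,\epsilon)$ for the infimum of the information cost at error $\epsilon$, and $QIC^M(f,\mu,\epsilon)$ for its restriction to $M$ messages. We write $QCC_n(f,\mu,\epsilon)$ for the least communication that solves $n$ independent copies, each with error $\epsilon$. For $\epsilon>0$, Theorem 2 of \cite{Tou14} states that $QIC=\limsup_n QCC_n/n$, and Theorem 3 is its $M$-message version.

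\subsection{Functions on Product Spaces}

Let $F$ be a vector- or matrix-valued function of finitely many independent uniform coordinates. It has an orthogonal (Efron--Stein) decomposition $F=\sum_SF_S$, where $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

Given disjoint groups of coordinates, let $N(S)$ be the number of groups that meet $S$. The associated \emph{counting operator} is $NF=\sum_SN(S)F_S$. Its spectral projections are denoted $P_d$ and $P_{\le d}$, and $F$ has \emph{degree} at most $d$ if $F=P_{\le d}F$. Degree is subadditive under products. For $\eta\in[0,1]$, the operator $\eta^N$ averages $F$ after resampling each group with probability $1-\eta$.

For matrix-valued functions we use the normalized trace $\ntr$, and set
\[
\langle F,G\rangle=\E\,\ntr(F^\dagger G),\qquad \|F\|_p=(\E\,\ntr|F|^p)^{1/p}.
\]
H\"older's inequality and complex interpolation hold for these norms. The next lemma is a consequence of the analyticity of the noise semigroup, an idea due to Stein \cite{Ste70} and used in this way by Pisier \cite{Pis82}.

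\begin{lemma}\label{lem:lp}
Let $2<p<\infty$ and $0<\delta\le1$. There are constants $C_p$ and $D=D(p,\delta)$ such that the following hold for every counting operator and every matrix size.
\begin{enumerate}
\item[(i)] $\|P_dF\|_p\le C_p^d\|F\|_p$.
\item[(ii)] For each $\eta\in[0,\frac12]$ there is a function $\gamma:\mathbb N\to[-2,2]$, vanishing above $D$ and depending only on $p,\delta,\eta$, with $\|\gamma(N)F-\eta^NF\|_p\le\delta\|F\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$ and $|\vartheta|\le\pi/2$, the operator $\exp(-te^{i\vartheta w}N)$ is a contraction on $L^\infty$ when $\Re w=0$, and on $L^2$ when $0\le\Re w\le1$. By Stein interpolation it is a contraction on $L^p$ at $w=2/p$. Thus $z^N$ is a contraction on $L^p$ for $z$ in
\[
\{0\}\cup\{e^{-t}:|\arg t|<\pi/p\}.
\]
This is an open set containing $[0,1)$. Cauchy's estimate at $0$ gives (i).

Inside this set choose an open rectangle that contains $[0,\frac12]$ and is symmetric about the real axis. Let $\varphi$ map the unit disc conformally onto it, with $\varphi(0)=0$ and $\varphi'(0)>0$. Expand $\varphi(w)^N=\sum_mw^mR_m$. Each $R_m$ is a contraction on $L^p$ and a real combination of $P_0,\dots,P_m$. Put $w=\varphi^{-1}(\eta)$, so that $0\le w\le\varphi^{-1}(\frac12)<1$, and truncate the series at a large $D$. This gives $\gamma$. The same estimate for the scalar series $\varphi(w)^d$ gives $|\gamma(d)-\eta^d|\le\delta$.
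\end{proof}

\section{The Function and Its Information Cost}\label{sec:def}

Consider the complete $k$-ary tree of depth $T$. The children of a node $v$ are written $vs$, for $s\in\mathbb Z_k$. A \emph{labelling} $x$ assigns a symbol $x_v\in\mathbb Z_k$ to each internal node and a bit to each leaf.

\begin{definition}
Alice receives $(\alpha,x)$ and Bob receives $(\beta,y)$, where $x,y$ are labellings and $\alpha,\beta\in\{0,1\}^{\{0,\dots,T-1\}}$. They are promised that, for some depth $j$ and some bit $b$:
\begin{enumerate}
\item $\alpha_j=1$, $\beta_j=0$, and $\alpha,\beta$ agree elsewhere;
\item $x$ and $y$ agree at all nodes of depth less than $j$;
\item for each node $v$ of depth $j$, the subtree of $y$ rooted at $vx_v$ is a copy of the subtree of $x$ rooted at $vy_v$, with $b$ added modulo $2$ to every leaf.
\end{enumerate}
The value of $f_{k,T}$ is $b$. The distribution $\mu_{k,T}$ is uniform on such inputs.
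\end{definition}

To sample from $\mu_{k,T}$, choose $j$, $b$, $x$ and the common bits of $\alpha,\beta$ uniformly. Then choose the depth-$j$ labels of $y$ uniformly, make the required copies, and fill in the rest of $y$ uniformly. Note that $y$ is uniform even when conditioned on the depth-$j$ labels of $x$.

\begin{theorem}\label{th:main}
For every $\epsilon\in[0,1)$ there are $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and all $M\in\mathbb N$, there is a depth $T$ such that $f=f_{k,T}$ and $\mu=\mu_{k,T}$ satisfy
\begin{align}
QIC(f,\mu,0)&\le\log k+\tfrac12,\label{eq:a}\\
QCC_n(f,\mu,\epsilon)&\ge c\,n\sqrt k\qquad\text{for all }n\le M,\label{eq:b}\\
QIC^M(f,\mu,\epsilon)&\ge c\sqrt k.\label{eq:c}
\end{align}
\end{theorem}

We prove \eqref{eq:a} now, for every $T$, with a classical protocol.

\noindent\hrulefill

\noindent Protocol $\Pi$, with each player starting at the root of their own tree:\\
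-At depth $l<T$, Alice sends a symbol $s$. It is the label of her current node if $\alpha_l=1$, and is uniformly random otherwise.\\
-Bob sends a symbol $t$. It is the label of his current node if $\beta_l=0$, and is uniformly random otherwise.\\
-A player whose own bit ($\alpha_l$ or $\beta_l$) is $1$ moves to child $t$. A player whose bit is $0$ moves to child $s$.\\
-At depth $T$, Alice sends her leaf bit. Bob outputs the sum of the two leaf bits.

\noindent\hrulefill

\begin{proof}[Proof of \eqref{eq:a}]
The players reach the same node $v$ at depth $j$. Alice then moves to $vy_v$ and Bob to $vx_v$, and afterwards they make identical moves. The output is therefore $b$.

Compare the true transcript, without its last bit, with the transcript obtained when both players are given Bob's input. The next message has the same conditional law in both cases, except for Alice's symbol at depth $j$. That symbol is deterministic in the first case and uniform in the second. The relative entropy between the two transcripts is thus $\log k$. Writing $X,Y$ for the full inputs, we get $I(X;\Pi|Y)\le\log k+1$. Symmetrically, $I(Y;\Pi|X)\le\log k$.

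Now run the protocol coherently, as in \cite{LT17}, with purified coins and with both players keeping their inputs and copies of all messages. Let $Z$ be a message of Alice, carried by $C$, and let $Z_<$ be the earlier messages. The state on $RBC$ is classical in $(X,Z_<,Z)$, and its remaining part depends only on $(X,Z_<)$. Hence $H(C|RB)=H(Z|XZ_<)=H(Z|XYZ_<)$. In the same way $H(C|B)=H(Z|YZ_<)$, so $I(C;R|B)=I(Z;X|YZ_<)$. Bob's messages are symmetric. The quantum information cost is therefore half the classical one.
\end{proof}

The last paragraph applies to any classical protocol, with public coins included in $Z_<$. So Theorem \ref{th:main} also separates classical $M$-message information complexity from classical information complexity.

\begin{remark}
For fixed $\epsilon>0$ and large $k,T$, one copy can be solved with $O(\sqrt k\log k)$ qubits, so \eqref{eq:b} is nearly tight. Fix $\lceil k\ln(8/\epsilon)\rceil$ nodes of depth $2$. From each of them, both players walk to a leaf using their own labels as pointers. Suppose $2\le j\le T-4$. Each pair of walks reaches a common node $v$ of depth $j$, and $x_v=y_v$ with probability $1/k$, independently for different starting nodes. In that case the last three pointers agree and the leaf bits sum to $b$. Otherwise the last three pointers agree with probability $k^{-3}$. Distributed Grover search \cite{BCW98} finds an agreeing pair.
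\end{remark}

\section{Bounded Number of Copies}\label{sec:copies}

Fix $k$ and $n$, and take $T=Q^{Q^4}$ for a large integer $Q$. In this section $x$ and $y$ are labellings of a forest of $n$ trees, with hidden depths $j=(j_1,\dots,j_n)$ and bit strings $\alpha,\beta$. We always sample $(x,y)$ with all answers equal to $0$. The input with answer vector $b\in\{0,1\}^n$ is then $(x,y^b)$, where $y^b$ has $b_i$ added to the leaves of tree $i$.

\subsection{Windows around the hidden depth}

A \emph{window} $W$ consists of an interval of depths $[\ell_i,J_i]$ for each tree. For a set $S$ of nodes, let $N_W(S)$ count, over all $i$, the nodes at depth $\ell_i$ of tree $i$ that have a descendant in $S$ at depth at least $J_i$. A node counts as its own descendant. This defines a counting operator. Shrinking an interval cannot decrease the count.

For $0\le r\le Q^4$, cut $[0,T]$ into $Q^r$ equal intervals, and let $W_r$ consist of those with $\ell_i\le j_i<J_i$. Choose $r$ uniformly from $\{0,\dots,Q^4-1\}$, independently of everything else. Let $r^\circ$ be the largest multiple of $Q^2$ not exceeding $r$. From now on $[\ell_i,J_i]$ denotes the intervals of $W_r$, and
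\[
N=N_{W_r},\qquad N^\circ=N_{W_{r^\circ}},\qquad N^-=N_{([\ell_i,j_i])_i},\qquad N^+=N_{([j_i+1,J_i])_i}.
\]
Degrees and the projections $P_d$ refer to $N$.

A \emph{cluster} is the set of descendants of depth at least $j_i$ of one node of depth $\ell_i$. A \emph{block} is the set of descendants of depth at least $J_i$ of one node of depth $j_i+1$. The nodes of a cluster outside its blocks are \emph{shallow}. Thus $N^-(S)$ counts the clusters meeting $S$, $N^+(S)$ counts the blocks meeting $S$, and $N(S)$ counts the clusters containing such a block.

Call $S$ \emph{tame} if these three numbers are equal. Equivalently, every cluster that meets $S$ has exactly one block that meets $S$. Let $\Phi$ be the projection onto the components $F_S$ with $S$ tame, and call $F$ tame if $\Phi F=F$.

\begin{lemma}\label{lem:window}
Let $F$ be a function of a labelling with $\|F\|_2\le1$, and let $\gamma:\mathbb N\to[-2,2]$ vanish above $D$.
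\begin{enumerate}
\item[(i)] If $F$ is determined by $\alpha$, then $\E\|(\gamma(N)-\gamma(N^\circ))F\|_2^2\le 2^{n+4}(D+1)/Q^2$.
\item[(ii)] If $F$ is determined by $(\alpha,r^\circ,W_{r^\circ})$, then $\E\|(1-\Phi)P_{\le D}F\|_2^2\le2^n(2n+D+1)/Q$.
\end{enumerate}
The same holds with $\beta$ in place of $\alpha$.
\end{lemma}

\begin{proof}
The law of $(j,\alpha)$ is at most $2^n$ times the uniform law, and so is that of $(j,\beta)$. At the price of this factor we may fix $\alpha$ and take $j$ uniform. By orthogonality, it then suffices to bound a probability for each fixed $S$. The sequence $u_m=\min(N_{W_m}(S),D+1)$ is nondecreasing, so it increases at most $D+1$ times.

For (i), the two multipliers can differ at $S$ only if $u_{r^\circ}<u_{r^\circ+Q^2}$. This has probability at most $(D+1)/Q^2$.

For (ii), condition on $r^\circ$ and $W_{r^\circ}$. Call $m$ \emph{rough} if $u_m\le D$ and the count increases when some interval of $W_m$ is replaced by one of its $Q$ subintervals. Given a rough $W_m$, we have $u_{m+1}>u_m$ with probability at least $1/Q$. The expected number of rough $m\ge r^\circ$ is therefore at most $Q(D+1)$, and $r$ is rough with probability at most $(D+1)/Q$.

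Except with probability $2n/Q$, no $j_i$ falls in the first or last subinterval of $[\ell_i,J_i]$. Then each of $[\ell_i,j_i]$ and $[j_i+1,J_i]$ contains a subinterval. If also $N(S)\le D$ and $r$ is not rough, monotonicity gives $N^-(S)=N(S)=N^+(S)$.
\end{proof}

\subsection{Amplifying the correlation}

Fix $j$ and $r$, and define $(KG)(x)=\E[G(y)\mid x]$. This operator is the identity on the labels above the hidden depths, tensored with one operator for each cluster.

\begin{lemma}\label{lem:K}
The operator $K$ commutes with $N$, $N^-$ and $N^+$, and hence with $\Phi$. For complex $|\lambda|\le k$, the operator $K\lambda^N$ is a contraction on $L^2$, also for Hilbert-space-valued functions.
\end{lemma}

\begin{proof}
On one cluster, $K$ preserves constants and means. Given the shallow labels of both $x$ and $y$, some blocks of $y$ are copies of distinct blocks of $x$, and the others are fresh. So $K$ sends a component involving exactly $m$ blocks to a sum of such components. This proves the commutation.

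Next, $K$ also factors over the nodes $v$ at the hidden depths. On the subtree at $v$, it sends functions of $y_v$ to their means. Suppose instead that $\E[G\mid y_v]=0$. Let $G_s(t,Y)$ be the conditional expectation of $G$ given that $y_v=t$ and that the subtree at $vs$ equals $Y$. If $X_t$ is the subtree of $x$ at $vt$, then
\[
KG=\frac1k\sum_tG_{x_v}(t,X_t).
\]
This has mean zero given $x_v$, and $\|KG\|_2^2=k^{-2}\sum_s\|G_s\|_2^2\le k^{-2}\|G\|_2^2$. Taking tensor products shows that $Kk^{N^*}$ is a contraction, where $N^*=N_{([j_i,j_i+1])_i}$. Since $N\le N^*$, the claim follows.
\end{proof}

The next lemma is the main step. On tame functions, the fully amplified operator $Kk^N$ turns squares into averages of squares.

\begin{lemma}\label{lem:square}
Let $H$ be a tame matrix-valued function of degree at most $d$. There is a positive semidefinite function $Z$ of degree at most $2d$ such that
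\[
\Phi Kk^N(H^\dagger H)=\Phi Z\qquad\text{and}\qquad\|Z\|_2\le\|k^NH\|_4^2.
\]
\end{lemma}

\begin{proof}
Given $x$, sample $y^1,\dots,y^k$, each with the conditional law of $y$. Couple them by setting $y^a_v=y^1_v+a-1$ at every node $v$ at a hidden depth, and make all other random choices independently. Let $\sigma^a$ denote the shallow labels of $y^a$. These are jointly independent of the blocks of $x$.

First consider one cluster. Let $V$ be the space of real functions $g=\sum_zg_z(\sigma,Y_z)$. Here $z$ ranges over blocks, $Y_z$ is the content of block $z$, $\sigma$ is the shallow labelling, and $g_z$ has mean zero in $Y_z$. The tame functions on the cluster form $\mathbb R\oplus V$. Define $\mathcal L1=1$, and for $g\in V$ define
\begin{equation}\label{eq:lift}
\mathcal Lg=\sum_{a=1}^k\E[g(y^a)\mid x,\sigma^a]=\sum_{a,v}g_{vx_v}(\sigma^a,X_{vy_v^a}),
\end{equation}
where $X_z$ is the content of block $z$ of $x$. By the coupling, different pairs $(a,v)$ use different blocks of $x$. We claim that
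\begin{equation}\label{eq:tri}
\E[u(x)\,\mathcal Lg\,\mathcal Lh]=\E[u\cdot Kk^N(gh)]\qquad\text{for all }u,g,h\in\mathbb R\oplus V.
\end{equation}
This is immediate if $g$ or $h$ is constant, so let $g,h\in V$.

Write $g_zh_z=m_z(\sigma)+e_z(\sigma,Y_z)$, with $e_z$ of mean zero in $Y_z$. The tame part of $gh$ is $\sum_z\E m_z+\sum_ze_z$. By Lemma \ref{lem:K}, the right side of \eqref{eq:tri} is
\begin{equation}\label{eq:rhs}
\E u\cdot\sum_z\E m_z+k\,\E\Big[u\cdot K\sum_ze_z\Big].
\end{equation}
Now expand the left side using \eqref{eq:lift}. A product of terms with different pairs $(a,v)$ has mean zero in each of two blocks, so it is orthogonal to $u$. In the diagonal products, the functions $e_z$ give the second term of \eqref{eq:rhs}.

The functions $m_z$ contribute $\sum_{a,v}m_{vx_v}(\sigma^a)$. This is independent of the blocks of $x$, so it is orthogonal to $V$. Since $x_v$ is uniform and independent of $y^a$, its mean is $k\cdot\frac1k\sum_z\E m_z$. This gives the first term of \eqref{eq:rhs} and proves \eqref{eq:tri}.

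For the whole forest, condition on the labels above the hidden depths. The clusters are then independent, and a tame function is a sum of products of one-cluster tame functions with matrix coefficients. Let $\tilde H$ be obtained from $H$ by applying $\mathcal L$ on every cluster, and set $Z=\E[\tilde H^\dagger\tilde H\mid x]$. The identity \eqref{eq:tri} is trilinear, so it tensorizes. It gives $\langle U,Z\rangle=\langle U,Kk^N(H^\dagger H)\rangle$ for all tame $U$.

Each component of $H$ involves at most $d$ clusters, so $Z$ has degree at most $2d$. Finally, let $y^*$ take each cluster from $y^a$, with $a$ chosen uniformly and independently for each cluster. Then $y^*$ is uniform and $\tilde H=\E[(k^NH)(y^*)\mid x,\sigma^1,\dots,\sigma^k]$. Hence $\|Z\|_2\le\|\tilde H\|_4^2\le\|k^NH\|_4^2$.
\end{proof}

\subsection{Positivity}

Let $\chi$ be a bipartite pure state, and let $A(\alpha,x)$ and $B(\beta,y)$ be operators on its two halves. Define the polynomial
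\[
p_{A,B}(\lambda)=\E\,\bra\chi A(\alpha,x)\otimes\big(K\lambda^NB(\beta,\cdot)\big)(x)\ket\chi,
\]
where the expectation is over $j,r,\alpha,\beta$ and $x$. The value $p_{A,B}(1)$ is the true expectation of $A\otimes B$.

\begin{lemma}\label{lem:pos}
For all $k,n$ and $\delta>0$, the following holds for all sufficiently large $Q$. For every $\chi$, all $A,B$ with $0\le A,B\le1$, and every $\lambda\in[0,k/2]$, we have $p_{A,B}(\lambda)\ge-\delta$.
\end{lemma}

\begin{proof}
Suppose first that $\chi$ is maximally entangled. After transposing $B$, we have
\[
p_{A,B}(\lambda)=\E\langle A,Kk^NB_\eta\rangle,\qquad\text{where }\eta=\lambda/k\text{ and }B_\eta=\eta^NB.
\]
Note that $0\le B_\eta\le1$. Below, constants depend only on $k,n,\delta$. We write $o(1)$ for a bounded nonnegative function of $(j,r,\alpha,\beta)$ whose expectation tends to $0$ as $Q\to\infty$, uniformly in $A$, $B$, $\lambda$ and the dimension.

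Choose a real polynomial $q$, of degree $m\ge1$, with $|q(u)^2-u|\le\delta/4$ on $[0,1]$. Apply Lemma \ref{lem:lp}(ii) with $p=8m$, obtaining $\gamma$ and $D$, and put
\[
H_1=q(\gamma(N)B),\qquad H_0=q(\gamma(N^\circ)B).
\]
By H\"older's inequality, a sufficiently small accuracy parameter in that lemma ensures $\|H_1^2-B_\eta\|_2\le\delta/2$. Both $H_0$ and $H_1$ are Hermitian and bounded in $L^8$, and $H_1$ has degree at most $mD$.

We next replace $H_1$ by a tame function. Lemma \ref{lem:window}(i) and the inequality $\|F\|_4\le\|F\|_2^{1/3}\|F\|_8^{2/3}$ give $\|(\gamma(N)-\gamma(N^\circ))B\|_4=o(1)$. Hence $\|H_1-H_0\|_2=o(1)$, by H\"older's inequality. The function $H_0$ is determined by $(\beta,r^\circ,W_{r^\circ})$, so Lemma \ref{lem:window}(ii) gives
\[
\|(1-\Phi)H_1\|_2\le\|(1-\Phi)P_{\le mD}H_0\|_2+o(1)=o(1).
\]
Set $H=\Phi H_1=\sum_{d\le mD}P_d^-P_dP_d^+H_1$, where $P_d^\pm$ are the spectral projections of $N^\pm$. By Lemma \ref{lem:lp}(i), $H$ and $k^NH$ are bounded in $L^8$. Interpolating again gives $\|H-H_1\|_4=o(1)$, and therefore
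\begin{equation}\label{eq:approx}
\|H^2-B_\eta\|_2\le\delta/2+o(1).
\end{equation}

Let $Z\ge0$ be given by Lemma \ref{lem:square}. The function $Kk^N(H^2)-Z$ is bounded in $L^2$, has degree at most $2mD$, and has no tame part. By Lemma \ref{lem:window}(ii) applied to $A$, its inner product with $A$ has absolute value $o(1)$. Together with \eqref{eq:approx} and Lemma \ref{lem:K}, this gives
\[
\langle A,Kk^NB_\eta\rangle\ge\langle A,Z\rangle-\delta/2-o(1)\ge-\delta/2-o(1).
\]
This settles the maximally entangled case.

For general $\chi$ we group the Schmidt coefficients by size, an idea also used in \cite{CH19}. Write $\ket\chi=\sum_a\sqrt{\sigma_a}\ket{aa}$ with all $\sigma_a>0$, and let $G=K\lambda^NB$. Then
\[
p_{A,B}(\lambda)=\sum_{a,a'}\sqrt{\sigma_a\sigma_{a'}}\;\E[A_{aa'}G_{aa'}].
\]
Partition the numbers $\ln\sigma_a$ into classes by a randomly shifted grid of spacing $w$, and drop the terms with $a,a'$ in different classes. A term is dropped with probability at most $|\ln(\sigma_a/\sigma_{a'})|/w$. We have $\sqrt{st}\,|\ln(s/t)|\le s+t$, and $\E|G_{aa'}|^2\le\E|B_{aa'}|^2$ by Lemma \ref{lem:K}. So the expected change is at most
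\[
\frac1w\Big(\sum_{a,a'}(\sigma_a+\sigma_{a'})\E|A_{aa'}|^2\Big)^{1/2}\Big(\sum_{a,a'}(\sigma_a+\sigma_{a'})\E|B_{aa'}|^2\Big)^{1/2}\le\frac2w.
\]

Restrict all matrices to one class, of size $d$ and largest coefficient $\sigma_{\max}$. Its contribution is $d\sigma_{\max}\,p_{A',B}(\lambda)$, computed with a maximally entangled state, where $A'=\sigma^{1/2}A\sigma^{1/2}/\sigma_{\max}$ lies between $0$ and $1$. The weights $d\sigma_{\max}$ sum to at most $e^w$. Take $w=4/\delta$ and apply the first case with $e^{-w}\delta/2$ in place of $\delta$.
\end{proof}

\subsection{Proof of the bound for copies}\label{sec:proofb}

Choose $\varrho>1/(1-\epsilon)$, and then $\nu\in(0,\frac12)$ so small that
\[
\Gamma=\frac{(1-2\nu)^{\epsilon/2}}{1-\nu+\nu/\varrho}>1.
\]
Put $c(\epsilon)=(\log_4\Gamma)/(2\sqrt{8\varrho})$. We show that, for $k\ge8\varrho$ and each fixed $n$, the inequality in \eqref{eq:b} holds with $c=c(\epsilon)$ for all sufficiently large $Q$. Suppose a protocol for $n$ copies has error $\epsilon$ on each copy and cost $C<c(\epsilon)n\sqrt k$.

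Teleport all messages. There are then $4^C$ classical transcripts $\pi$. On every pair of inputs, including pairs outside the promise, the probability of transcript $\pi$ and output $o\in\{0,1\}^n$ has the form
\[
\bra\chi A_\pi(\alpha,x)\otimes B_{\pi,o}(\beta,y)\ket\chi,
\]
with $0\le A_\pi\le1$, $B_{\pi,o}\ge0$ and $\sum_oB_{\pi,o}\le1$. Let $p_{\pi,o,b}$ be the polynomial associated with $A_\pi$ and $(\beta,y)\mapsto B_{\pi,o}(\beta,y^b)$. For $I\subseteq[n]$ and uniform $b$, define
\[
g_I(\lambda)=\E_b\sum_{\pi,o}(-1)^{\sum_{i\in I}(b_i+o_i)}p_{\pi,o,b}(\lambda).
\]
This polynomial has three properties.
\begin{enumerate}
\item $|g_I|\le\sqrt\Gamma$ on $[0,k/2]$ when $Q$ is large. Indeed, $K\lambda^N$ fixes constants, so $\sum_{\pi,o}p_{\pi,o,b}(\lambda)=1$. Lemma \ref{lem:pos} then gives $\sum_{\pi,o}|p_{\pi,o,b}(\lambda)|\le1+2^{n+1}4^C\delta$, and we choose $\delta$ small in terms of $k,n,\epsilon$.
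\item $|g_I|\le4^C$ on the disc $|\lambda|\le k$. For each $\pi$, the signed combination of Bob's operators has norm at most $1$, so Lemma \ref{lem:K} and Cauchy--Schwarz bound its contribution by $1$.
\item $g_I$ vanishes to order at least $|I|$ at $0$. The average over $b$ removes every component whose set $S$ contains no leaf of some tree $i\in I$. The remaining sets have $N(S)\ge|I|$.
\end{enumerate}

Substitute $\lambda=\frac k2\sin^2(\theta/2)$. Real $\theta$ gives $\lambda\in[0,k/2]$, and $|\Im\theta|\le1$ gives $|\lambda|\le k$. By the three-lines theorem, $|g_I|\le\sqrt\Gamma\,4^{C|\Im\theta|}$ in this strip. On the circle $|\lambda|=\varrho$ we have $|\Im\theta|\le2|\sin(\theta/2)|=\sqrt{8\varrho/k}\le1$. The maximum principle for $g_I(\lambda)/\lambda^{|I|}$ now yields
\[
|g_I(1)|\le\varrho^{-|I|}\sqrt\Gamma\;4^{C\sqrt{8\varrho/k}}.
\]

Include each $i$ in $I$ independently with probability $\nu$, and let $e$ be the number of wrong outputs. By Jensen's inequality,
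\[
(1-2\nu)^{\epsilon n/2}\le\E(1-2\nu)^e=\E_I\,g_I(1)\le(1-\nu+\nu/\varrho)^n\sqrt\Gamma\;4^{C\sqrt{8\varrho/k}}.
\]
Thus $4^{C\sqrt{8\varrho/k}}\ge\Gamma^{n-1/2}\ge\Gamma^{n/2}$, contradicting the bound on $C$. Taking $Q$ large enough for all $n\le M$ proves \eqref{eq:b}. \qed

\section{Bounded Number of Messages}\label{sec:rounds}

\subsection{A block length independent of dimension}

The coding lemma of \cite{Tou14} compresses $n$ copies of a protocol once $n$ is large in terms of that protocol. We need a bound on $n$ before choosing $T$.

\begin{lemma}\label{lem:coding}
For all $M,I$ and $\delta>0$ there is $n_1$ with the following property. If $\Pi$ has $M$ messages and $QIC(\Pi,\rho)\le I$, then for some $n\le n_1$ a protocol of cost at most $n(QIC(\Pi,\rho)+\delta)$ simulates $\Pi^{\otimes n}$ on $\rho^{\otimes n}$ with error $\delta$.
\end{lemma}

We use three known results.
\begin{enumerate}
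\item[(F1)] For a pure state on $ABCR$ and $\xi\in(0,\frac12)$, one entanglement-assisted message of $\frac12[H_{\max}(C|A)+H^\xi_{\max}(C|B)]+O(\log\frac1\xi)$ qubits moves $C$ from the holder of $AC$ to the holder of $B$, with error $O(\xi)$ \cite[Theorem 3]{BCT16}. Here $H_{\max}(C|A)=\max_\sigma\log\|\sqrt{\rho_{AC}}\sqrt{\sigma_A\otimes1_C}\|_1^2$, and $H_{\max}^\xi$ is its minimum within purified distance $\xi$. By Cauchy--Schwarz, $H_{\max}(C|A)\le\log\|\Tr_CP\|$ whenever $\rho_{AC}$ is supported on the projector $P$.
\item[(F2)] For positive definite states $\tau_{AC}$ and $\sigma_{BC}$, we have $\|\sigma_{BC}^{1/2}\sigma_B^{-1/2}\tau_A^{-1/2}\tau_{AC}^{1/2}\|\le1$ \cite{LKH23}.
\item[(F3)] Let $h$ be analytic with $\Re h\ge0$ on $\Re w>0$, and suppose $wh(w)\to m<\infty$ as $w\to+\infty$. Then $h(w)=\int(w+iu)^{-1}d\nu(u)$ for a positive measure $\nu$ on $\mathbb R$ of mass $m$ \cite[Chapter 3]{Akh65}.
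\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:coding}]
Put $\delta'=\delta/(2M)$, and let $L$ be a large integer. In this proof, $o(1)$ tends to $0$ as $L\to\infty$, uniformly in $\Pi$ and $\rho$.

\emph{Choice of $n$.} Consider one message, sent in the pure state $\psi_{ABCR}$. Let $\tau_{AC}$ and $\sigma_{BC}$ be its marginals, each mixed with a little of the maximally mixed state. Set
\[
g(z)=\bra\psi\sigma_{BC}^z\sigma_B^{-z}\tau_A^{-z}\tau_{AC}^z\ket\psi.
\]
Then $g(0)=1$. Since $H(C|A)+H(C|B)=I(C;R|B)$, a small enough admixture ensures $-g'(0)\le I(C;R|B)\ln2+\delta'$. The operator defining $g$ is unitary on $\Re z=0$. On $\Re z=\frac12$ it is the operator of (F2) multiplied on both sides by unitaries. Hence $|g|\le1$ between these lines.

The map $\zeta=\tan\pi z$ takes this strip onto the right half-plane. Applying (F3) to $1-g$ in the variable $w=1/\zeta$ gives
\[
1-g(z)=\int\frac{\zeta}{1+iu\zeta}\,d\nu(u),\qquad\pi\nu(\mathbb R)=-g'(0).
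\]
The total mass of the $M$ measures $\nu$ is bounded in terms of $I$ and $\delta$. We can therefore choose a single $n\in\{L^2,L^4,\dots,L^{2L}\}$ for which all of them give mass $O(1/L)$ to $\{n/L<|u|<nL\}$. For each message let $\theta=\pi\nu([-n/L,n/L])\le-g'(0)$.

Fix $z$ with $\Re z=1$, and let $\zeta=\tan(\pi z/n)$. The function $n\zeta/(1+iu\zeta)$ equals $\pi z+o(1)$ for $|u|\le n/L$, is $o(1)$ for $|u|\ge nL$, and is $O(1)$ for all $u$. Consequently
\begin{equation}\label{eq:lln}
g(z/n)^ne^{\theta z}=1+o(1)\qquad\text{for each fixed $z$ with }\Re z=1.
\end{equation}

\emph{Two encodings of the message.} Now let $\psi,\tau,\sigma$ denote the $n$-fold tensor powers. Write $P_a,P_b,P'_{a'},P'_{b'}$ for the spectral projections of $\ln\tau_A,\ln\tau_{AC},\ln\sigma_B,\ln\sigma_{BC}$, respectively. Put $w=n\delta'$. For a basis vector $c$ of $C$ and $\omega\in\mathbb R$, define
\begin{align*}
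A_{c,\omega}&=w^{-1/2}\sum_{a,b}\mathbf 1[0\le\omega-a+b\le w]\;P_a\bra cP_b,\\
B_{c,\omega}&=w^{-1/2}\sum_{a',b'}\mathbf 1[0\le\omega-n\theta+a'-b'\le w]\;P'_{a'}\bra cP'_{b'}.
\end{align*}
Orthogonality of the projections gives $\int\sum_cA_{c,\omega}^\dagger A_{c,\omega}\,d\omega=1$, and likewise for $B$.

Let $\Pi_v=\sum_{a\in[v-w,v]}P_a$. Substituting $v=\omega+b$ gives
\[
\int e^{-\omega}\sum_cA_{c,\omega}A_{c,\omega}^\dagger\,d\omega=\frac1w\int e^{-v}\Pi_v\tau_A\Pi_v\,dv\le1.
\]
The substitution $v=n\theta+b'-\omega$ similarly gives $\int e^\omega\sum_cB_{c,\omega}B_{c,\omega}^\dagger\,d\omega\le e^{n\theta+w}$.

Let $\kappa(t)=(1-\cos\delta't)/(\pi\delta't^2)$, an entire function whose Fourier transform is $(1-|u|/\delta')_+$. Integrating the product of the two indicators over $\omega$ gives
\[
\int\sum_c\langle B_{c,\omega}\psi,A_{c,\omega}\psi\rangle\,d\omega=\int\kappa(t)\,g(it/n)^ne^{i\theta t}\,dt=1+o(1).
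\]
For the last equality, move the contour to $\Im t=-1$ and use \eqref{eq:lln}. The integrand there is dominated by $e^\theta|\kappa|$, and $\kappa$ has integral $1$.

Cut the relevant part of the $\omega$-axis into finitely many intervals of length at most $1$ on which all these operators are constant. Index the pairs of a vector $c$ and an interval by $i$, absorb the square root of the length into the operators, and let $\omega_i$ be the left endpoint. Set $d_i=\lceil Ze^{\omega_i}\rceil$, where $Z$ is large enough that every $Ze^{\omega_i}\ge1$. We obtain
\begin{gather*}
\sum_iA_i^\dagger A_i=1,\qquad\sum_iB_i^\dagger B_i=1,\qquad\sum_i\langle B_i\psi,A_i\psi\rangle=1+o(1),\\
\sum_id_i^{-1}A_iA_i^\dagger\le e/Z,\qquad\sum_id_iB_iB_i^\dagger\le2Ze^{n\theta+w}.
\end{gather*}

\emph{Removing the weights.} As in \cite{RV14}, we absorb the weights $d_i$ into the embezzling state $\ket\phi\propto\sum_{a\le\Lambda}a^{-1/2}\ket{aa}$ of \cite{vDH03}. For $1\le r\le d_i$, define operators on the sender's and the receiver's half of $\phi$ by
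\[
F_{i,r}=d_i^{-1/2}\sum_{a\le\Lambda}\ket{d_i(a-1)+r}\bra a,\qquad G_{i,r}=\sum_{a:\,d_i(a-1)+r\le\Lambda}\ket a\bra{d_i(a-1)+r}.
\]
The sender's half is regarded as a subspace of a larger register. With a new register $C'$ holding $(i,r)$, the maps
\[
V_A=\sum_{i,r}\ket{i,r}\otimes A_i\otimes F_{i,r},\qquad V_B=\sum_{i,r}\ket{i,r}\otimes B_i\otimes G_{i,r}
\]
are isometries. Since $\sum_rF_{i,r}F_{i,r}^\dagger\le d_i^{-1}$ and $\sum_rG_{i,r}G_{i,r}^\dagger\le d_i$, they satisfy
\begin{equation}\label{eq:flat}
\|\Tr_{C'}V_AV_A^\dagger\|\cdot\|\Tr_{C'}V_BV_B^\dagger\|\le2e^{n\theta+w+1}.
\end{equation}
As $\Lambda\to\infty$,
\[
\sum_r\langle G_{i,r}\phi,F_{i,r}\phi\rangle=\frac{\sum_{a\le\Lambda}(a\,d_i\lceil a/d_i\rceil)^{-1/2}}{\sum_{a\le\Lambda}a^{-1}}\longrightarrow1.
\]
For large $\Lambda$, the states $V_A(\psi\otimes\phi)$ and $V_B(\psi\otimes\phi)$ are therefore within distance $\xi=o(1)$. We may take $\xi\ge1/L$.

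The sender applies $V_A$ and transfers $C'$ by (F1). The receiver then undoes $V_B$. This moves $C$ with error $o(1)$. Using $V_B(\psi\otimes\phi)$ as the smoothing state, \eqref{eq:flat} bounds the cost by
\[
\frac{n\theta+w}{2\ln2}+O(\log L)\le n\Big(\tfrac12I(C;R|B)+\frac{\delta'}{\ln2}+o(1)\Big),
\]
where the information refers to a single copy.

Replace each of the $M$ messages of $\Pi^{\otimes n}$ in this way. The errors add, by the triangle inequality and monotonicity of the trace distance. For $L$ large in terms of $M,I,\delta$, the lemma holds with $n_1=L^{2L}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It remains to prove \eqref{eq:c}. Put $\delta=(1-\epsilon)/2$ and $\epsilon'=\epsilon+\delta<1$. Let $n_1$ be given by Lemma \ref{lem:coding} for $M$, $I=\sqrt k$ and $\delta$. Choose $Q$ so large that the bound of Section \ref{sec:proofb} holds at error $\epsilon'$ for every $n\le\max(n_1,M)$.

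Let $\Pi$ be an $M$-message protocol for $f$ with error $\epsilon$, and suppose $QIC(\Pi,\mu)\le\sqrt k$. For some $n\le n_1$, Lemma \ref{lem:coding} gives a protocol for $n$ copies with error at most $\epsilon'$ on each. Hence
\[
c(\epsilon')\,n\sqrt k\le QCC_n(f,\mu,\epsilon')\le n\,(QIC(\Pi,\mu)+\delta).
\]
The theorem follows with $c=\min(1,c(\epsilon')/2)$ and $k_0$ large in terms of $\epsilon$. \qed

\section{Conclusion}

The equality between quantum information complexity and amortized communication cannot be made uniform in terms of the information complexity and the error. For any prescribed number of copies or messages, some task of the same small information complexity still costs exponentially more, and classical inputs suffice for this.

The depth $T$ in our construction grows very quickly with $M$, and we have not tried to optimize it. Our result also leaves open whether, for general bipartite quantum channels, the number of messages needed to approach the information complexity can be bounded in terms of the accuracy and the input and output dimensions.

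\end{document}
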